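# The Value of Parameter Preview in Poly-Quadratic Stabilization: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster a decay can a poly-quadratic Lyapunov function certify when the state-feedback gain may depend on future parameter values? We answer this question, up to an absolute constant, for discrete-time polytopic linear parameter-varying (LPV) systems with a constant full-rank input matrix and $N$ weights that vary arbitrarily over the whole unit simplex. For $n_x$ states and $1\le n_u<n_x$ inputs, the worst-case ratio between the best certified rates without and with preview is of order $\min\{n_u,\,n_x-n_u,\,N^2\}^{1/4}$. It equals one if and only if $N\le2$ or $n_u=n_x-1$, and for a single input it never exceeds the golden ratio. The same ratio is the worst-case conservatism of the standard linear matrix inequality (LMI) conditions as tests for poly-quadratic stabilizability. We also construct systems that attain the rate $O(n_u^{-1/4})$ with one step of preview, although no gain scheduled on the current parameter stabilizes them. The proofs start from the observation that, for a fixed poly-quadratic Lyapunov function, preview and nonlinear feedback are interchangeable.

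## I. Introduction

Duality lets us move freely between observer and controller design for linear time-invariant systems. A pair $(A,C)$ is detectable if and only if $P-A^\top PA+C^\top C\succ0$ for some $P\succ0$, and transposing the data gives the test for stabilizability.

Meijer, Dolk and Heemels [1] extended both tests to polytopic LPV systems, using the poly-quadratic Lyapunov functions (poly-QLFs) of Daafouz and Bernussou [2]. Their gains may depend on the entire parameter sequence. For observers, they proved that this freedom is of no use for strictly polytopic systems. Their controller gain, however, depends on the *next* parameter value, and their exact stabilizability test has infinitely many constraints. In their example, LMIs that use the next parameter value did no better than LMIs that ignore it, and they left open whether preview ever helps. The lack of an exact finite test is also why the certificates of non-stabilizability in [3] are one-sided.

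In this note, we ask *how much* preview can be worth in this setting, and which dimensions of the system limit its value.

Several lines of work are related. Controllers that preview the switching signal are synthesized in [4]. Static linear feedback is known to be restrictive for switched and LPV systems [5], [6]. For switched systems, stabilizability by nonlinear feedback is characterized by an LMI hierarchy in [7], and memory is shown to be unnecessary for such feedback in [8]. The closest quantitative results concern systems without inputs. Common quadratic Lyapunov functions estimate the joint spectral radius within a factor $\min\{n_x,N\}^{1/2}$ [9], and mode-dependent ones within $n_x^{1/4}$ [10]. Those results compare a certificate with the true growth rate, whereas we compare two information patterns under the same class of certificates. We know of no earlier bound on this gap in terms of the number of inputs, and of no earlier lower bound.

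Our contributions, all for the model class of Section II, are as follows. Firstly, we show that a poly-QLF certifies a rate under preview exactly when it certifies that rate under nonlinear feedback without preview (Lemma 1). We also show that none of the sufficient LMI conditions in [1] benefits from preview (Lemma 2). Secondly, we bound the value of preview by a factor of order $n_u^{1/4}$, whatever the numbers of states and vertices (Theorem 1). Thirdly, we determine its worst-case order in all three dimensions simultaneously, and identify the dimensions in which preview never helps (Theorem 2). Finally, the order $n_u^{1/4}$ persists when a gain scheduled on the current parameter is required only to stabilize, with any Lyapunov function (Theorem 3).

Section II sets up the problem. Sections III and IV contain the upper and lower bounds, Section V gives an example of minimal size, and Section VI concludes. The proofs of the lemmas and theorems are in the Appendix.

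**Notation.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $P\succeq0$, we write $\|x\|_P=(x^\top Px)^{1/2}$. The vectors $e_i$ are the unit vectors of the appropriate dimension, $\operatorname{He}(X)=X+X^\top$, and $\star$ denotes a block determined by symmetry. We let $\mathcal N=\{1,\dots,N\}$ and $\mathbb X=\{\pi\in\mathbb R^N_{\ge0}\mid\sum_i\pi_i=1\}$.

## II. Model class and preliminaries

We study the system

$$x_{k+1}=A(p_k)x_k+Bu_k,\qquad A(\pi)=\sum_{i\in\mathcal N}\pi_iA_i, \tag{1}$$

where $B\in\mathbb R^{n_x\times n_u}$ has full column rank and $1\le n_u<n_x$. Every sequence $\boldsymbol p=\{p_k\}_{k\ge0}$ in $\mathbb X$ is admissible. In the terminology of [1], these are the strictly polytopic systems whose set of weights is convex, parametrized by those weights. A candidate poly-QLF is

$$V(\pi,x)=x^\top P(\pi)x,\qquad P(\pi)=\sum_{i\in\mathcal N}\pi_iP_i,\qquad P_i\succ0. \tag{2}$$

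Throughout, $S_i=P_i^{-1}$ and $\nu(x)=\max_{j\in\mathcal N}\|x\|_{P_j}$.

**Definition 1.** A law $u_k=\kappa(k,\boldsymbol p,x_k)$ *attains the rate* $\rho>0$ *with* $V$ if, for all $k$, $\boldsymbol p$ and $x$,

$$V\big(p_{k+1},A(p_k)x+B\kappa(k,\boldsymbol p,x)\big)\le\rho^2V(p_k,x).$$

**Definition 2.** The *preview rate* $\rho_{\rm p}$ is the infimum of the rates attained, with some $V$ of the form (2), by linear laws $u_k=K(k,\boldsymbol p)x_k$. The *causal rate* $\rho_{\rm c}$ is the same infimum over causal gains, that is, gains depending only on $k,p_0,\dots,p_k$. The *value of preview* $\Gamma(n_x,n_u,N)$ is the smallest $\Gamma\ge1$ such that $\rho_{\rm c}\le\Gamma\rho_{\rm p}$ for all systems (1) of these dimensions.

Clearly $\rho_{\rm p}\le\rho_{\rm c}$, and multiplying all $A_i$ by $t>0$ multiplies both rates by $t$. Poly-quadratic (poly-Q) stabilizability in the sense of [1, Definition 6] is the property $\rho_{\rm p}<1$.

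### A. Preview and nonlinear feedback

**Lemma 1.** *For fixed $V$ as in (2) and $\rho>0$, the following are equivalent.*

- *(L1.1) Some law $u_k=\kappa(k,\boldsymbol p,x_k)$ attains $\rho$ with $V$.*
- *(L1.2) For all $i\in\mathcal N$ and $x$, there is $f_i(x)\in A_ix+\operatorname{im}B$ with $\nu(f_i(x))\le\rho\|x\|_{P_i}$.*
- *(L1.3) Some law $u_k=\kappa(p_k,x_k)$ attains $\rho$ with $V$.*
- *(L1.4) The gain $-(B^\top P(p_{k+1})B)^{-1}B^\top P(p_{k+1})A(p_k)$ attains $\rho$ with $V$.*

*Moreover, if (L1.2) holds for matrices $P_i\succeq0$ with $\sum_iP_i\succ0$, then $\rho_{\rm p}\le\rho$.*

Thus $\Gamma$ also measures the advantage of nonlinear over linear gain scheduling under poly-QLFs. Once preview is allowed, the restriction to linear laws made in [1] costs nothing.

**Remark 1.** It matters that the whole simplex is admissible. Take $B=e_2\in\mathbb R^2$ and the vertices $A_\pm=e_1g_\pm^\top$, where $g_\pm=(\pm1,1)$. Against any causal law, the vertices can be chosen so that $|e_1^\top x_k|$ never decreases. Hence $\rho_{\rm p}\ge1$ by Lemma 1. If only vertex sequences were admissible, preview would attain the rate $\sqrt{2\epsilon}$ with $P_\pm=g_\pm g_\pm^\top+\epsilon I$, by making $x_{k+1}$ orthogonal to the next $g_\pm$. So no finite bound holds for switched systems.

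### B. Causal gains and existing LMI conditions

The sufficient conditions for poly-Q stabilizability in [1, (T4.3), (T4.4) and Theorem 3] require, respectively, that for all $i,j\in\mathcal N$,

$$\begin{bmatrix}S_i&\star\\A_iS_i+BY_i&S_j\end{bmatrix}\succ0, \tag{3}$$

$$\begin{bmatrix}\operatorname{He}(X_{ij})-S_i&\star&\star\\A_iX_{ij}+BY_{ij}&\operatorname{He}(Z_i)&\star\\0&Z_i&S_j\end{bmatrix}\succ0, \tag{4}$$

$$\begin{bmatrix}\operatorname{He}(Z_i)-A_iS_iA_i^\top+BB^\top&\star\\Z_i&S_j\end{bmatrix}\succ0. \tag{5}$$

Condition (3) is the slack-free form of the condition in [2]. The gains that [1] derives from (4) and (5) use $p_{k+1}$. Nevertheless, all three conditions describe the causal rate.

**Lemma 2.** *A causal gain attains $\rho$ with $V$ if and only if there are $K_i$ such that $F_i=A_i+BK_i$ satisfy*

$$F_iS_iF_i^\top\preceq\rho^2S_j\quad\text{for all }i,j\in\mathcal N. \tag{6}$$

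*In that case, the polytopic gain $K(\pi)=\sum_i\pi_iK_i$, evaluated at $p_k$, does so too. Each of (3), (4) and (5) is feasible if and only if $\rho_{\rm c}<1$.*

Hence $\rho_{\rm c}$ can be computed by bisection, and $\Gamma$ is the worst-case conservatism of each of these tests.

## III. Upper bounds on the value of preview

We use a gain-free condition that is, in essence, the transpose of the detectability test in [1, Theorem 1]. Fix $Q\in\mathbb R^{(n_x-n_u)\times n_x}$ with $\ker Q=\operatorname{im}B$.

**Lemma 3.** *Suppose that $G_i\succeq0$ and $QG_iQ^\top\succ0$ for all $i\in\mathcal N$, and that*

$$QA_jG_iA_j^\top Q^\top\preceq\rho^2\,QG_jQ^\top\quad\text{for all }i,j\in\mathcal N. \tag{7}$$

*Then $\rho_{\rm c}\le\rho$.*

Constructing the $G_i$ from the nonlinear maps in (L1.2) gives our first main result.

**Theorem 1.** *Let $\gamma(n_u)=\frac12+\sqrt{\frac14+\sqrt{n_u}}$. Every system (1) satisfies*

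$$\rho_{\rm c}\le\min\Big\{\gamma(n_u),\ (n_x-n_u)^{1/4},\ \frac{1+\sqrt N}{2}\Big\}\,\rho_{\rm p}. \tag{8}$$

*If $N=2$, then $\rho_{\rm c}=\rho_{\rm p}$.*

Here $\gamma(1)=\varphi:=(1+\sqrt5)/2$ and $\gamma(n_u)\le\varphi\,n_u^{1/4}$. The first bound is the principal one. Its proof starts from the classical projection for subspaces of finite codimension [11], which on its own gives only the factor $1+\sqrt{n_u}$. We obtain the fourth root by also changing the certificate, from $S_i$ to $S_i+BB^\top/\sqrt{n_u}$ in suitable input coordinates. The second bound adapts the ellipsoid argument behind the guarantee in [10], and the third uses Sobczyk's reflection argument [12].

By Theorem 1, if (3) remains infeasible after the $A_i$ are divided by the minimum in (8), then the system is not poly-Q stabilizable. For $N=2$, each of (3)–(5) is necessary and sufficient. The example in [1] has two vertices, which explains why its stabilizability bounds in [1, Table I] agree up to numerical error.

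## IV. Sharpness of the bounds

### A. The worst case in every dimension

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $1\le n_u<n_x$ and $N\ge1$,*

$$c\,\mu^{1/4}\le\Gamma(n_x,n_u,N)\le\varphi\,\mu^{1/4},\qquad\mu=\min\{n_u,\ n_x-n_u,\ N^2\}. \tag{9}$$

*Moreover, $\Gamma(n_x,n_u,N)=1$ if and only if $N\le2$ or $n_u=n_x-1$.*

A single family gives the lower bound in all three dimensions. Its state is a matrix $X_k\in\mathbb R^{2d\times d}$, its input is $U_k\in\mathbb R^{d\times d}$, and

$$X_{k+1}=RX_k^\top\operatorname{diag}(p_k)R+WU_k, \tag{10}$$

where $[R\ \ W]$ is an orthogonal matrix supplied by Kashin's theorem [13]. For this $R$, every equation $R^\top w=y$ has a solution whose entries are all $O(\|y\|/\sqrt d)$, known as a Kashin representation [14]. The nonlinear feedback of Lemma 1 uses such solutions to attain the rate $O(1/\sqrt d)$. A trace argument shows that $\rho_{\rm c}\ge1/2$.

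### B. Arbitrary Lyapunov functions

One might suspect that scheduled gains lose only because they must come with a poly-QLF. For the dependence on $n_u$, this is not so.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n_u\ge1$, some system (1) with $n_u$ inputs, $n_x\le3n_u^2$ and $N\le10n_u^3$ has both of the following properties.*

- *(T3.1) $\rho_{\rm p}\le Cn_u^{-1/4}$.*
- *(T3.2) Under every law $u_k=K(k,p_k)x_k$, some trajectory does not converge to zero.*

By Theorem 1, a polytopic gain stabilizes every system with $\rho_{\rm p}<n_u^{-1/4}/\varphi$. Theorem 3 shows that this threshold is optimal up to a constant factor. It does not cover gains that remember past parameter values, for which see [7].

## V. Numerical example

We give a system of the smallest size in which preview can help: three states, one input and three vertices. With indices modulo 3, let $v_i=e_{i+1}-e_{i-1}$, $B=(1,1,1)^\top$ and

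$$A_i=(20e_i-8B)e_i^\top-3v_iv_i^\top,\qquad\text{so that}\quad A_1=\begin{bmatrix}12&0&0\\-8&-3&3\\-8&3&-3\end{bmatrix}. \tag{11}$$

### A. With preview

Take $P_i=20e_ie_i^\top+3v_iv_i^\top$, and write $s=e_i^\top x$, $t=v_i^\top x$ and $z=A_ix+Bu$. Then $\|x\|_{P_i}^2=20s^2+3t^2$ and

$$\|z\|^2_{P_i}=20(12s+u)^2+108t^2,\qquad\|z\|^2_{P_{i\pm1}}=20(8s\pm3t-u)^2+3(20s\mp3t)^2.$$

The maximum of these three values is invariant under $t\mapsto-t$ and under $(s,t,u)\mapsto-(s,t,u)$, so we may assume $s,t\ge0$. For $u=t-s/2$, the values are

$$2645s^2+460st+128t^2,\quad2645s^2+320st+107t^2,\quad2645s^2-1000st+347t^2.$$

Each is at most $142\|x\|_{P_i}^2=2840s^2+426t^2$. For the first, this follows from $230^2<195\cdot298$. The second is at most the first, and the third is immediate. By Lemma 1, $\rho_{\rm p}\le\sqrt{142}$.

### B. Without preview

Let $g_i^0=5e_i$ and $g_i^\pm=5e_i\pm v_i$. For any $F_i=A_i+BK_i$, multiplication gives

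$$F_i^\top g_i^0=12g_i^0+5K_i^\top,\qquad F_i^\top g^\pm_{i\pm1}=-12g_i^\pm+5K_i^\top.$$

Put $\tau_i=2\|g_i^0\|_{S_i}^2+\|g_i^+\|_{S_i}^2+\|g_i^-\|_{S_i}^2>0$. Since $g_i^++g_i^-=2g_i^0$, the cross terms cancel in

$$2\|F_i^\top g_i^0\|_{S_i}^2+\|F_i^\top g_{i+1}^+\|_{S_i}^2+\|F_i^\top g_{i-1}^-\|_{S_i}^2=144\tau_i+100\|K_i^\top\|_{S_i}^2.$$

If (6) holds, the left-hand side is at most $\rho^2(2\|g_i^0\|_{S_i}^2+\|g_{i+1}^+\|_{S_{i+1}}^2+\|g_{i-1}^-\|_{S_{i-1}}^2)$. Summing over $i$ gives $144\sum_i\tau_i\le\rho^2\sum_i\tau_i$. Therefore

$$\rho_{\rm p}\le\sqrt{142}<12\le\rho_{\rm c}.$$

The system with vertices $A_i/12$ is poly-Q stabilizable, although (3), (4) and (5) are all infeasible.

## VI. Conclusions

For systems of the form (1), preview improves the best poly-quadratic decay rate by a worst-case factor of order $\min\{n_u,n_x-n_u,N^2\}^{1/4}$. Since preview does not help in the observer problem [1], this factor quantifies the failure of duality between poly-Q detectability and stabilizability. We have not determined the exact value of $\Gamma$ when it exceeds one. Parameter-dependent input matrices and bounded parameter rates also remain open.

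## Appendix

### A. Existing results

**Lemma 4** ([15]). *Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space. If $\psi:\mathbb R^n\times\mathcal C\to\mathbb R$ is continuous, convex in its first argument and affine in its second, then $\inf_u\max_\zeta\psi(u,\zeta)=\sup_\zeta\inf_u\psi(u,\zeta)$.*

**Lemma 5** ([16]). *Let $\mathcal C$ be a compact convex set of positive semidefinite $n\times n$ matrices that contains a positive definite one. If $\bar G$ maximizes the determinant on $\mathcal C$, then $\operatorname{tr}(\bar G^{-1}G)\le n$, and hence $G\preceq n\bar G$, for all $G\in\mathcal C$.*

**Lemma 6** ([13]; see [17, Lecture 4]). *There is an absolute constant $c_0\in(0,1]$ such that, for every $d\ge1$, some orthogonal $O\in\mathbb R^{d\times d}$ satisfies $\|y\|_1+\|Oy\|_1\ge c_0\sqrt d\,\|y\|$ for all $y\in\mathbb R^d$.*

With this $O$, define

$$R=\frac1{\sqrt2}\begin{bmatrix}I\\O\end{bmatrix},\qquad W=\frac1{\sqrt2}\begin{bmatrix}I\\-O\end{bmatrix},\qquad r_j=R^\top e_j,\qquad\alpha=c_0\sqrt{d/2}.$$

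Then $[R\ \ W]$ is orthogonal, $\|r_j\|^2=1/2$ and $\sum_{j=1}^{2d}r_jr_j^\top=I$. The convex set $\{R^\top w\mid\|w\|_\infty\le1\}$ has support function $\|Ry\|_1\ge\alpha\|y\|$, so it contains the Euclidean ball of radius $\alpha$. Thus

$$\text{for every }y\in\mathbb R^d\text{ there is }w\in Ry+\operatorname{im}W\text{ with }\|w\|_\infty\le\|y\|/\alpha. \tag{12}$$

### B. Proofs

**Proof of Lemma 1.** *(L1.1)⇒(L1.2).* Taking $k=0$, $p_0=e_i$ and $p_1=\pi$ gives $\inf_uV(\pi,A_ix+Bu)\le\rho^2\|x\|_{P_i}^2$ for every $\pi\in\mathbb X$. The function being minimized is convex in $u$ and affine in $\pi$, and $\max_\pi V(\pi,z)=\nu(z)^2$. Lemma 4 gives $\inf_u\nu(A_ix+Bu)\le\rho\|x\|_{P_i}$. The infimum is attained because $\nu$ is a norm and $B$ is injective.

*(L1.2)⇒(L1.3).* Choose $\kappa(\pi,x)$ so that the next state is $x_+=\sum_i\pi_if_i(x)$. By convexity of $\nu^2$, for every $\pi_+\in\mathbb X$,

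$$V(\pi_+,x_+)\le\nu(x_+)^2\le\sum_i\pi_i\nu(f_i(x))^2\le\rho^2V(\pi,x). \tag{13}$$

*(L1.3)⇒(L1.4)⇒(L1.1).* The input in (L1.4) minimizes $V(p_{k+1},A(p_k)x+Bu)$ over $u$. The last implication is trivial.

For the final claim, use $P_i+\epsilon\sum_lP_l\succ0$ in place of $P_i$. Then (L1.2) holds with the rate $\rho\sqrt{1+\epsilon N}$. Let $\epsilon\downarrow0$. ∎

**Proof of Lemma 2.** Condition (6) is equivalent to $F_i^\top P_jF_i\preceq\rho^2P_i$, since both say that $P_j^{1/2}F_iS_i^{1/2}$ has spectral norm at most $\rho$. If a causal gain attains $\rho$, let $K_i$ be its value at $k=0$ and $p_0=e_i$. Taking $p_1=e_j$ gives (6). Conversely, (6) gives (L1.2) with $f_i(x)=F_ix$, and (13) then applies to the polytopic gain.

*$\rho_{\rm c}<1$ ⇒ (3).* Put $Y_i=K_iS_i$ and take a Schur complement.

*(3)⇒(4).* Let $F_i=A_i+BY_iP_i$. Choose $\epsilon>0$ so that $Z_i=F_iS_iF_i^\top+\epsilon I\prec S_j$ for all $i,j$. Then $Z_iP_jZ_i\prec Z_i$. With $X_{ij}=S_i$ and $Y_{ij}=Y_i$, the Schur complement of the first and third diagonal blocks in (4) is $2Z_i-F_iS_iF_i^\top-Z_iP_jZ_i\succ0$.

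*(4)⇒(5).* For $0\ne v\in\ker B^\top$, evaluate the quadratic form (4) at $(-A_i^\top v,\,v,\,-P_jZ_iv)$. This gives

$$v^\top\big(\operatorname{He}(Z_i)-A_iS_iA_i^\top-Z_i^\top P_jZ_i\big)v>0.$$

By Finsler's lemma, adding $\lambda BB^\top$ makes all the bracketed matrices positive definite for a sufficiently large $\lambda>0$. Then $S_i/\lambda$ and $Z_i/\lambda$ satisfy (5).

*(5) ⇒ $\rho_{\rm c}<1$.* Let $J_i=Z_i+BB^\top/2$. By (5), $\operatorname{He}(J_i)\succ A_iS_iA_i^\top+Z_i^\top P_jZ_i$, so $J_i$ is invertible. Put

$$F_i=Z_iJ_i^{-1}A_i=A_i-\tfrac12BB^\top J_i^{-1}A_i.$$

Let $x\ne0$ and $v=J_i^{-1}A_ix$. If $v=0$, then $F_ix=0$. Otherwise,

$$\|F_ix\|_{P_j}^2=\|Z_iv\|_{P_j}^2<2v^\top A_ix-\|A_i^\top v\|_{S_i}^2\le\|x\|_{P_i}^2.$$

Hence $F_i^\top P_jF_i\prec P_i$ for all $i,j$, and (6) holds for some $\rho<1$. ∎

**Proof of Lemma 3.** Put

$$\Sigma_i=QG_iQ^\top,\qquad L_i=G_iQ^\top\Sigma_i^{-1},\qquad F_i=L_iQA_i,\qquad\Pi_i=A_i^\top Q^\top\Sigma_i^{-1}QA_i.$$

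Since $QF_i=QA_i$, we have $F_i=A_i+BK_i$ for some $K_i$. The matrix $G_i^{1/2}Q^\top\Sigma_i^{-1}QG_i^{1/2}$ is an orthogonal projection, so $L_i\Sigma_iL_i^\top\preceq G_i$. Thus (7) gives $(QA_jL_i)\Sigma_i(QA_jL_i)^\top\preceq\rho^2\Sigma_j$, or equivalently $L_i^\top\Pi_jL_i\preceq\rho^2\Sigma_i^{-1}$.

Choose $\beta>0$ with $L_i^\top L_i\preceq\beta\Sigma_i^{-1}$ for all $i$. For $P_i=\Pi_i+\epsilon I\succ0$, we obtain

$$F_i^\top P_jF_i\preceq(\rho^2+\epsilon\beta)\Pi_i\preceq(\rho^2+\epsilon\beta)P_i.$$

Apply Lemma 2 and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 1.** Take any $\rho>\rho_{\rm p}$ and divide the $A_i$ by $\rho$. By Lemma 1, there are $P_i\succ0$ and maps $f_i$ with

$$Qf_i(x)=QA_ix,\qquad\nu(f_i(x))\le\|x\|_{P_i}. \tag{14}$$

It suffices to bound $\rho_{\rm c}$ for this scaled system by each of the stated factors.

*The factor $\gamma=\gamma(n_u)$.* Write $m=n_u$, so that $\gamma^2=\gamma+\sqrt m$. Let $\bar P=P(\bar\pi)$, where $\bar\pi$ maximizes $\det(B^\top P(\pi)B)$ over $\mathbb X$. Change input coordinates so that $B^\top\bar PB=I$. By Lemma 5,

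$$\operatorname{tr}(B^\top P_iB)\le m\quad\text{for all }i. \tag{15}$$

Let $T=I-BB^\top\bar P$, so that $TB=0$ and $QT=Q$. With $b_1,\dots,b_m$ the columns of $B$, define

$$H_i=TA_iS_iA_i^\top T^\top,\qquad D_i=\sum_{a=1}^mf_i(b_a)f_i(b_a)^\top.$$

We first bound $H_i$. If $\|x\|_{P_i}\le1$ and $z=f_i(x)$, then $TA_ix=Tz=z-Bw$, where $w=B^\top\bar Pz$. Here $\|w\|\le\|z\|_{\bar P}\le\nu(z)\le1$. Consequently, for all $g$ and $j$,

$$\|g\|_{H_i}=\max_{\|x\|_{P_i}\le1}g^\top TA_ix\le\|g\|_{S_j}+\|B^\top g\|.$$

Since $1/\gamma+\sqrt m/\gamma^2=1$, the Cauchy–Schwarz inequality gives

$$H_i\preceq\gamma S_j+\frac{\gamma^2}{\sqrt m}BB^\top.$$

Next, $zz^\top\preceq\|z\|_{P_j}^2S_j$ for every $z$, so (14) and (15) give $D_i\preceq mS_j$.

Now put $G_i=H_i+D_i/\sqrt m$ and $S_j'=S_j+BB^\top/\sqrt m$. The two estimates and (14) yield, for all $i,j$,

$$G_i\preceq\gamma^2S_j',\qquad QA_jS_j'A_j^\top Q^\top=QG_jQ^\top.$$

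Choose $E\succ0$ with $E\preceq S_j'$ for all $j$. Then the matrices $G_i+\epsilon E\succ0$ satisfy (7) with $\gamma^2+\epsilon$ in place of $\rho^2$. Lemma 3 and $\epsilon\downarrow0$ give $\rho_{\rm c}\le\gamma$.

*The factor $q^{1/4}$, where $q=n_x-n_u$.* Let $\mathcal Z=\operatorname{conv}\{zz^\top\mid\nu(z)\le1\}$, a compact set. Applying $f_j$ to the vectors in a convex combination shows, by (14), that every $Z\in\mathcal Z$ has a *$j$-successor* $Z'\in\mathcal Z$, meaning that $QZ'Q^\top=QA_jZA_j^\top Q^\top$.

Let $\bar Z$ maximize $\det(QZQ^\top)$ on $\mathcal Z$, so that $Q\bar ZQ^\top\succ0$. Lemma 5, applied to successors, gives $QA_jZA_j^\top Q^\top\preceq q\,Q\bar ZQ^\top$ for all $Z\in\mathcal Z$. Let $Z_i$ be an $i$-successor of $\bar Z$, and put $G_i=Z_i+\sqrt q\,\bar Z$. Then

$$QA_jG_iA_j^\top Q^\top\preceq q\,Q\bar ZQ^\top+\sqrt q\,QZ_jQ^\top=\sqrt q\,QG_jQ^\top,$$

and Lemma 3 applies.

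*The factor $(1+\sqrt N)/2$.* Now let $\bar P=\sum_jP_j$ and $T=I-B(B^\top\bar PB)^{-1}B^\top\bar P$. The reflection $2T-I$ preserves $\|\cdot\|_{\bar P}$. For $F_i=TA_i$ and $z=f_i(x)$,

$$\|F_ix\|_{P_j}=\|Tz\|_{P_j}\le\tfrac12\|z\|_{P_j}+\tfrac12\|(2T-I)z\|_{\bar P}\le\frac{1+\sqrt N}2\|x\|_{P_i}.$$

*The case $N=2$.* Fix $i$. For $Z_1,Z_2\succeq0$ with $\operatorname{tr}(P_i(Z_1+Z_2))=1$, define

$$\psi(K,Z_1,Z_2)=\sum_{j=1}^2\operatorname{tr}\big(P_j(A_i+BK)Z_j(A_i+BK)^\top\big).$$

Two positive semidefinite matrices are simultaneously diagonalizable by congruence. Hence $Z_j=\sum_a\lambda_{ja}x_ax_a^\top$, with $\lambda_{ja}\ge0$ and a common basis $\{x_a\}$. Define $K$ on this basis by $(A_i+BK)x_a=f_i(x_a)$. By (14),

$$\psi(K,Z_1,Z_2)\le\sum_{j,a}\lambda_{ja}\|x_a\|_{P_i}^2=1.$$

Lemma 4 now gives $\inf_K\max_{Z_1,Z_2}\psi\le1$. The inner maximum equals $\max_j\max_{\|x\|_{P_i}=1}\|(A_i+BK)x\|_{P_j}^2$, which is continuous and coercive in $K$. Minimizers $K_i$ therefore exist and satisfy (6) with rate one. ∎

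**Proof of Theorem 2.** Theorem 1 gives the upper bound in (9). It also gives $\Gamma=1$ when $N\le2$ or $n_x-n_u=1$.

*Monotonicity.* We show that $\Gamma$ is nondecreasing in each of $n_u$, $n_x-n_u$ and $N$. Given a system, append states with dynamics $x'_{k+1}=u'_k$ or $x''_{k+1}=0$, and repeat vertices. This does not increase $\rho_{\rm p}$, since (L1.2) remains valid with $\operatorname{diag}(P_i,I)$ and $u'=0$. It does not decrease $\rho_{\rm c}$ either. Indeed, for every scaling of the $A_i$, restricting a solution of (3) to the original coordinates and vertices gives a solution for the original system.

Together with example (11), this proves $\Gamma>1$ whenever $N\ge3$ and $n_x-n_u\ge2$.

*The preview rate of (10).* This system has $n_u=n_x-n_u=d^2$ and $N=2d$. Its vertices act by $A_i(X)=RX^\top e_ir_i^\top$. Take $\|X\|_{P_i}=\|X^\top e_i\|$, the norm of the $i$th row.

Given $i$ and $X$, choose $w$ from (12) for $y=X^\top e_i$, and put $f_i(X)=wr_i^\top$. Then $f_i(X)-A_i(X)=(w-Ry)r_i^\top$ has the form $WU$. Every row of $f_i(X)$ has norm at most $\|y\|/(\sqrt2\alpha)$. By Lemma 1,

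$$\rho_{\rm p}\le\frac1{c_0\sqrt d}. \tag{16}$$

*The causal rate of (10).* Give the state space the Frobenius inner product, and suppose that (6) holds for some $S_i\succ0$ and $F_i$. The adjoint of $A_i$ is $A_i^\top(G)=e_ir_i^\top G^\top R$. For $a\le d$, the matrix $Re_ar_i^\top$ is orthogonal to every $WU$. Hence, whatever the gain,

$$F_i^\top(Re_ar_i^\top)=A_i^\top(Re_ar_i^\top)=\tfrac12e_ie_a^\top.$$

The quadratic form $w\mapsto\|F_i^\top(wr_i^\top)\|_{S_i}^2$ on $\mathbb R^{2d}$ is positive semidefinite. Its sum over the orthonormal columns of $R$ is therefore at most its trace. Combining this with (6) gives

$$\frac14\sum_{a=1}^d\|e_ie_a^\top\|_{S_i}^2\le\sum_{j=1}^{2d}\|F_i^\top(e_jr_i^\top)\|_{S_i}^2\le\rho^2\sum_{j=1}^{2d}\|e_jr_i^\top\|_{S_j}^2.$$

Sum over $i$ and use $\sum_ir_ir_i^\top=I$. With $\tau=\sum_{j,a}\|e_je_a^\top\|_{S_j}^2>0$, the result is $\tau/4\le\rho^2\tau$. Hence $\rho_{\rm c}\ge1/2$, and (16) gives $\Gamma(2d^2,d^2,2d)\ge c_0\sqrt d/2$.

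*General dimensions.* For $N\ge2$, take

$$d=\min\big\{\lfloor\sqrt{n_u}\rfloor,\ \lfloor\sqrt{n_x-n_u}\rfloor,\ \lfloor N/2\rfloor\big\}\ge\sqrt\mu/3.$$

Monotonicity gives the lower bound in (9) with $c=c_0/4$. For $N=1$ this bound is trivial. ∎

**Proof of Theorem 3.** Let $d=n_u$, and let $\ell$ be the power of two with $d\le\ell<2d$. Let $H=[h_{ba}]$ be an $\ell\times\ell$ Hadamard matrix with rows $h_b^\top$, so that $h_{ba}=\pm1$ and $HH^\top=\ell I$. The state is $(Y,z)\in\mathbb R^{d\times\ell}\times\mathbb R^{2d}$ and the input is $u\in\mathbb R^d$. For $j,l\le2d$ and $a,b\le\ell$, there are two kinds of vertices:

$$\begin{aligned}\text{write }(j,l,a):&\quad Y_+=4z_j\,r_le_a^\top,&&z_+=Wu,\\\text{load }b:&\quad Y_+=0,&&z_+=RYh_b+Wu.\end{aligned}$$

Thus $n_x=d\ell+2d\le3d^2$ and $N=(4d^2+1)\ell\le10d^3$.

*(T3.1).* For $\theta>0$, assign the quadratic form $z_j^2$ to write $(j,l,a)$ and the form $\theta^2\|Yh_b\|^2$ to load $b$. Their sum is positive definite. At a write vertex, $u=0$ gives (L1.2) with the rate $2\sqrt2\,\theta$. At a load vertex, (12) gives it with the rate $1/(\theta\alpha)$. Choosing $\theta$ to equalize the two rates yields

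$$\rho_{\rm p}\le(2\sqrt2/\alpha)^{1/2}=2c_0^{-1/2}d^{-1/4}.$$

*(T3.2).* Fix a gain $K(k,p_k)$, a time and a state $(Y,z)$ with $z\ne0$. We show that some write vertex followed by some load vertex does not decrease $\|z\|_\infty$. Repeating this choice produces a trajectory that does not converge to zero.

Choose $j$ with $|z_j|=\|z\|_\infty$. Write $(j,l,a)$ leads to the state $4z_j(r_le_a^\top,W\eta_{al})$ for some $\eta_{al}\in\mathbb R^d$. The subsequent load $b$ applies a linear map that does not depend on $l$ or $a$. The resulting $z$-component, divided by $4z_j$, therefore has the form $\Phi_{ba}r_l+\Psi_b\eta_{al}$, with $\Phi_{ba},\Psi_b\in\mathbb R^{2d\times d}$.

Collect these vectors, for $l=1,\dots,2d$, as the columns of $Z_{ba}\in\mathbb R^{2d\times2d}$, and let $M_a$ have columns $\eta_{al}$. Then

$$Z_{ba}=\Phi_{ba}R^\top+\Psi_bM_a,\qquad R^\top Z_{ba}=h_{ba}R^\top,$$

where the second identity follows from the load dynamics and $R^\top W=0$. Let $\delta$ be the largest absolute value of an entry of any $Z_{ba}$. It suffices to prove $\delta\ge1/4$.

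Put $E_{ba}=W^\top Z_{ba}W=(W^\top\Psi_b)(M_aW)$. The block matrix $E=[E_{ba}]$ has rank at most $d$, and $\|E\|_F\le2d\ell\delta$. The sum of its singular values is thus at most $\sqrt d\cdot2d\ell\delta$. Since $H\otimes I$ has spectral norm $\sqrt\ell$ and $d\le\ell$,

$$\Big|\sum_{a,b}h_{ba}\operatorname{tr}E_{ba}\Big|=\big|\operatorname{tr}\big((H\otimes I)^\top E\big)\big|\le2d\ell^2\delta.$$

Orthogonality of $[R\ \ W]$ gives

$$\operatorname{tr}Z_{ba}=\operatorname{tr}(R^\top Z_{ba}R)+\operatorname{tr}E_{ba}=d\,h_{ba}+\operatorname{tr}E_{ba}.$$

Multiply by $h_{ba}$, sum over $a$ and $b$, and use $|\operatorname{tr}Z_{ba}|\le2d\delta$. This gives $d\ell^2\le4d\ell^2\delta$, so $\delta\ge1/4$. ∎
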